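# Beyond One Epoch: Near-Optimal Batch Reuse for Contextual-Bandit Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy optimization runs many epochs on one batch of rollouts, so later policies depend on the data used to evaluate them. Known fidelity bounds for importance-weighted surrogates either exclude this dependence or pay for the complexity of the policy class. We determine the cost of reuse, up to logarithmic factors, in contextual bandits with bounded rewards. The optimizer is arbitrary but sees the batch only through the estimates returned to it. We count reward observations, not computation.

If the prompt distribution is known, $O(\varepsilon^{-2}\log^3(1/\varepsilon)\log(E/\varepsilon))$ rollouts give accurate values and policy gradients for $E$ epochs. The error is $\varepsilon$ times the root second moment of the importance ratio or of its gradient, whatever the number of parameters. If the prompt distribution is unknown and ratios are bounded, $\widetilde O(\sqrt E/\varepsilon+1/\varepsilon^2)$ rollouts suffice for values. This bound holds for all bounded adaptive statistical queries, where it improves on $\widetilde O(\sqrt E/\varepsilon^2)$ and matches the known lower bound. For gradients under an unknown prompt distribution, an adversarial optimizer can force $\Omega(E/\varepsilon^2)$ rollouts in high dimension. Both upper bounds come from a cascade of holdout blocks in which each level learns how the preceding block was overfit.

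## 1 Introduction

PPO [2] and GRPO [3] collect a batch of rollouts and then take many steps on an importance-weighted surrogate. Yun et al. [1] replace the clipped surrogate with signed logarithmic smoothing (Signed LS) and prove that it stays close to the true objective. With $n$ rollouts, their error is of order $n^{-1/2}$ under a second-moment condition.

Their theorem requires the target policy to be chosen before the rollouts that evaluate it, which fails after the first update. They leave multi-epoch reuse open and point to uniform convergence or stability as the missing assumption. Uniform convergence is costly when the policy has more parameters than the batch has rollouts, and stability restricts the optimizer. This raises a basic question:

*How many epochs can one batch support?*

When the prompt distribution is known, the answer is exponentially many, at nearly the sample size needed for one policy. Off-policy data have a special structure: the behavior policy supplies a known reference measure, and ratios with finite second moment are vectors in its Hilbert space. An overfit that has been detected can therefore be stored as a vector and corrected in all later epochs. To cause further corrections, the optimizer must extract new information from the batch.

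We turn this observation into an evaluator called the **holdout cascade**. Each of its levels corrects the previous one. The bound on the number of corrections halves from level to level, so the last block never influences the optimizer.

**Contributions.** All results concern bounded rewards and optimizers that access the batch only through the evaluator.

- **Fidelity without uniform convergence or optimizer stability.** With a known prompt distribution, the cost of $E$ epochs is logarithmic in $E$ and independent of the dimension (Theorem 1). Under smoothness and a uniform second-moment bound, gradient ascent on one batch of $\widetilde O(\eta^{-2})$ rollouts visits an $\eta$-stationary point of the true objective (Corollary 1).
- **The optimal rate for adaptive statistical queries.** With an unknown prompt distribution, $\widetilde O(\sqrt E/\varepsilon+1/\varepsilon^2)$ samples answer $E$ bounded queries (Theorem 2). To our knowledge, the best previous bound on general domains was $\widetilde O(\sqrt E/\varepsilon^2)$ [11, 14], against a lower bound of $\Omega(\sqrt E/\varepsilon)$ [11, 13].
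- **A limit for gradients.** With an unknown prompt distribution, high dimension and an adversarial optimizer, no evaluator improves on fresh data for every epoch by more than a logarithmic factor (Theorem 3).

| Prompt distribution | Estimates | Worst-case rollouts, up to logarithms |
|---|---|---|
| Known | values and gradients, bounded second moments | $1/\varepsilon^2$ |
| Unknown | values, bounded ratios | $\sqrt E/\varepsilon+1/\varepsilon^2$ |
| Unknown | gradients, bounded per-sample norm | $E/\varepsilon^2$ |

## 2 Preliminaries

**Notations.** For a measure $P$ we write $P[f]=\int f\,dP$ and $\|f\|_P^2=P[\|f\|^2]$, where $\|\cdot\|$ is the Euclidean norm. The notation $\widetilde O$ hides factors polylogarithmic in the problem parameters, never in the dimension.

**Off-Policy Contextual Bandits.** A rollout consists of a prompt $x\sim\mathcal D$, a response $a\sim\mu(\cdot|x)$ and a reward $R$ with conditional mean $r(x,a)$. We write $z=(x,a)$. Let $P$ be the law of $(z,R)$ and $\nu$ the law of $z$. A batch consists of $n$ independent rollouts.

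For $\theta\in\mathbb R^d$, the policy $\pi_\theta$ has ratio $\rho_\theta(z)=\pi_\theta(a|x)/\mu(a|x)$. Its value and gradient are

$$J(\theta)=P[R\rho_\theta],\qquad \nabla J(\theta)=P[R\,\nabla\rho_\theta].\tag{1}$$

**Batch Reuse.** An *evaluator* holds the batch and knows $\mu$ and the policy class. In epoch $e=1,\dots,E$, an *optimizer* submits $\theta_e$ and receives an estimate $\widehat J_e$ of the value, an estimate $\widehat g_e$ of the gradient, or both. The optimizer may be any randomized function of earlier replies, and it may even know $P$. It has no other access to the batch.

**Why Smoothing Is Not Enough.** The Signed LS surrogate averages $\psi_\beta(\rho R)$ over the batch, where $\psi_\beta(y)=\operatorname{sgn}(y)\beta^{-1}\log(1+\beta|y|)$. Let $\mu$ be uniform on $M$ responses and let rewards be fair signs, so that every policy has value zero.

For a tabular softmax policy, one gradient of the surrogate reveals the rewarded responses. Give each of them probability $M^{-3/4}$ and spread the remaining mass uniformly. As $M\to\infty$ with $n$ fixed, $\|\rho\|_\nu\to1$ while the surrogate grows like $\log M$. An evaluator must therefore limit what its replies reveal.

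## 3 Beyond One Epoch: The Holdout Cascade

The cascade estimates $P[R\phi]$ for adaptively chosen functions $\phi$. It has a step size $\alpha\in(0,1]$ and uses the constants

$$\tau=512,\qquad U=2048/\alpha^2,\qquad L=12+\lfloor2\log_2(1/\alpha)\rfloor .$$

Note that $2^L>U$. Split the batch into blocks $S_1,\dots,S_L$ of size $m$, and let $\widehat P_j$ be the empirical measure of $S_j$.

Level $j$ stores a function $h_j$ of $z$, initially zero. Its *mask* is $u_j=\mathbf 1\{|h_j|\le\tau\}$, and we set $u_{L+1}\equiv1$. A query $\phi$ with $|\phi|\le1/\alpha$ is answered as follows.

1. Set $Y_0=0$. For $j=1,\dots,L$, compute
$$Y_j=\widehat P_j[R\phi\,u_ju_{j+1}],\qquad I_j=\nu[\phi\,u_jh_j].$$
2. If $|Y_j-Y_{j-1}-I_j|>2\alpha$ for some $j$, take the smallest such $j$. Let $s$ be the sign of $Y_j-Y_{j-1}-I_j$, perform the *update*
$$h_j\leftarrow h_j+\alpha s\,\phi\,u_j,$$
and return to step 1.
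3. Otherwise, reply with $\sum_jI_j$.

The cascade aborts as soon as its total number of updates exceeds $U$.

**Telescoping structure.** Level 1 learns the reward. Level $j\ge2$ learns the disagreement between blocks $j-1$ and $j$. When all tests pass, the sum telescopes and the reply is within $2L\alpha$ of $Y_L$. The reply equals $\nu[\phi\,\widehat r]$ for the reward model $\widehat r=\sum_ju_jh_j$, so it depends on the batch only through the updates.

**Why the updates die out.** Apart from masking, two blocks disagree only through sampling error. Forcing $k$ updates at level $j$ takes roughly $km\alpha^2$ nats of information about its two blocks, because $h_j$ remembers earlier disagreements. That information can leave the blocks only through updates at levels $j-1$ and above. With $Q$ queries, each update reveals about $\log Q$ nats. Once $m\alpha^2\gg\log Q$, the updates thin out geometrically.

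The masks stop the optimizer from repeatedly exploiting a few rollouts that it has located. Appendix A.1 makes this argument precise.

## 4 Theoretical Analysis

We first prove a guarantee for the cascade that tolerates an inexact reference measure. We then apply it with a known and with an unknown prompt distribution.

### 4.1 Deviation Bound for the Cascade

**Setup.** In this subsection, $P$ is any law of $(z,R)$ with $|R|\le1$. The reference $\nu$ is any probability measure on $z$, possibly random. The numbers $I_j$ come from an integration routine that uses only $\nu$, the functions passed to it and its own randomness. We assume that $\nu$, this randomness and the optimizer's coins are jointly independent of $S_1,\dots,S_L$.

Let $\mathcal G$ be the event that, at all times and levels,

$$|I_j-\nu[\phi u_jh_j]|\le\alpha\qquad\text{and}\qquad P[h_j^2]\le8\,\nu[h_j^2]+\alpha^2.\tag{2}$$

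**Proposition 1** (Cascade guarantee)**.** *Let $\delta\in(0,1)$. Suppose there are at most $Q$ queries and that, whatever the replies, each satisfies $|\phi|\le1/\alpha$, $\nu[\phi^2]\le1$ and $P[\phi^2]\le1$. Let*

$$\ell=\log(16QL^2/\delta),\qquad m\ge2\tau^2\ell/\alpha^2.$$

*With probability at least $\Pr(\mathcal G)-\delta/2$, the cascade does not abort and every reply is within $(2L+2)\alpha$ of $P[R\phi]$.*

### 4.2 Known Prompt Distribution

**Assumption 1** (Bounded rewards and coverage)**.** *We have $|R|\le1$. At every submitted $\theta$, the identities (1) hold and both $\|\rho_\theta\|_\nu$ and $\|\nabla\rho_\theta\|_\nu$ are finite.*

**Assumption 2** (Known prompt distribution)**.** *The evaluator can compute integrals under the law $\nu$ of $(x,a)$.*

Assumption 2 holds in the statistical sense when training uses a fixed list of prompts, because $\mu$ is known. These integrals involve no rewards. They can still be expensive, and for a language model they would require further unscored generations.

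**Theorem 1** (Multi-epoch fidelity)**.** *Suppose Assumptions 1 and 2 hold, and let $\varepsilon,\delta\in(0,1/2]$. There are a universal constant $C$ and a deterministic evaluator with the following property. If*

$$n\ge\frac{C\log^3(1/\varepsilon)}{\varepsilon^2}\log\frac{E}{\varepsilon\delta},$$

*then for every optimizer, with probability at least $1-\delta$, all epochs $e\le E$ satisfy*

$$|\widehat J_e-J(\theta_e)|\le\varepsilon\|\rho_{\theta_e}\|_\nu,\qquad\|\widehat g_e-\nabla J(\theta_e)\|\le\varepsilon\|\nabla\rho_{\theta_e}\|_\nu .$$

The proof is in Appendix A.2. The bound does not involve the number of parameters, prompts or responses, and the ratios may be unbounded.

**Comparison with a fixed policy.** For a policy chosen in advance, the tuned Signed LS bound is of order $\|\rho R\|_P/\sqrt n$ [1]. We have $\|\rho R\|_P\le\|\rho\|_\nu$, with equality for rewards in $\{\pm1\}$. For such rewards, Theorem 1 keeps the fixed-policy rate through all $E$ epochs, up to logarithms.

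The factor $\log E$ is necessary even without adaptivity. Let $\varepsilon\le1/3$, let $\mu$ be uniform on $\{\pm1\}^E$, and submit the ratios $\rho_e=1+a_e$. Let the reward be a sign with mean $3\varepsilon a_I$ for an unknown index $I$. Accurate values identify $I$, and each rollout carries at most $9\varepsilon^2$ nats about it. For large $E$, Fano's inequality gives $n=\Omega(\varepsilon^{-2}\log E)$.

Fidelity also transfers optimization guarantees to the true objective.

**Corollary 1** (Stationarity from one batch)**.** *Suppose Assumptions 1 and 2 hold, $\nabla J$ is $\Lambda$-Lipschitz, and $\|\nabla\rho_\theta\|_\nu\le G$ for all $\theta$. Let $0<\eta\le G$, and run $\theta_{e+1}=\theta_e+\widehat g_e/\Lambda$ for $E=\lceil8\Lambda/\eta^2\rceil$ epochs. With one batch of $\widetilde O(G^2/\eta^2)$ rollouts, with probability at least $1-\delta$,*

$$\frac1E\sum_{e=1}^E\|\nabla J(\theta_e)\|^2\le\eta^2.$$

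The smoothness constant enters the batch size only through a logarithm.

### 4.3 Unknown Prompt Distribution

Condition (2) asks the reference measure to dominate $P$ only up to a constant factor. The empirical measure of one extra block is enough, provided that we access it with a *constant* level of differential privacy. The usual transfer theorem [11] needs privacy level $O(\varepsilon)$, which costs a further factor of $1/\varepsilon$ in sample size.

**Theorem 2** (Bounded queries)**.** *Let $\varepsilon,\delta\in(0,1/2]$. There is an evaluator that uses*

$$n=\widetilde O\Big(\frac{\sqrt E}{\varepsilon}+\frac1{\varepsilon^2}\Big)$$

*samples from an arbitrary unknown distribution $P$ and has the following property. For any $E$ adaptively chosen functions $q_e$ with values in $[-1,1]$, with probability at least $1-\delta$, every reply is within $\varepsilon$ of $P[q_e]$. In particular, if $|R|\le1$, the value identity in (1) holds and $\rho_{\theta_e}\le\kappa$ for a known $\kappa$, all $E$ values are estimated within $\kappa\varepsilon$.*

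The proof is in Appendix A.3. Both terms are necessary. One query already needs $\Omega(1/\varepsilon^2)$ samples. On sufficiently large domains, $E$ adaptive queries need $\Omega(\sqrt E/\varepsilon)$ samples by Steinke and Ullman [13]; see [11] for this form of their bound.

That lower bound applies to policy values. With two actions, uniform $\mu$ and reward $\mathbf 1\{a=1\}$, the mean of any query $q(x)\in[0,1]$ is the value of the policy $\pi(1|x)=q(x)$, whose ratio is at most 2.

Gradients behave differently.

**Theorem 3** (Gradients under unknown prompts)**.** *Let $0<\varepsilon\le1/20$, $1\le n<E/(416\varepsilon^2)$ and $\delta>0$. There is a smooth two-action policy class, with uniform $\mu$ and a known reward function, for which the following holds. For every evaluator, there are a prompt distribution and an optimizer such that*

$$\Pr\big(\|\widehat g_e-\nabla J(\theta_e)\|\le\varepsilon\text{ for all }e\le E\big)\le\delta .$$

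*All submitted policies satisfy $\rho_{\theta_e}\equiv1$ and $\|\nabla\rho_{\theta_e}\|\le1$ pointwise.*

The proof is in Appendix A.4. Giving each epoch its own part of the batch succeeds with $O(E\varepsilon^{-2}\log(E/\delta))$ rollouts, so the bound is tight up to a logarithm. In particular, Assumption 2 cannot be dropped from Theorem 1.

The construction uses a high-dimensional class and an optimizer that knows the prompt distribution. We do not claim this lower bound for plain gradient ascent.

## 5 Related Work

**Off-Policy Learning and Rollout Reuse.** Implicit exploration [6], logarithmic smoothing [4] and betting [5] give second-order guarantees for importance weighting. Their learning bounds pay for the size of the policy class or for a PAC-Bayes divergence. Yun et al. [1] treat signed feedback and predictable policies.

Montenegro et al. [7] obtain $\widetilde O(\eta^{-2})$ trajectories for $\eta$-stationarity by reuse, through a covering argument over the parameter space. Variance reduction gives a dimension-free $O(\eta^{-3})$ bound, which is optimal in a black-box oracle model [8]. Those results cover unknown Markov decision processes. Corollary 1 has both the faster rate and no dimension dependence, but it needs a known prompt distribution.

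**Adaptive Data Analysis.** Dwork et al. [9] initiated this subject, and Bassily et al. [11] proved the $\widetilde O(\sqrt E/\varepsilon^2)$ bound, which Blanc [14] also obtains by subsampling. The lower bounds are due to Hardt and Ullman [12] and Steinke and Ullman [13].

Lyu and Talwar [15] show that an $\varepsilon^{-3}$ dependence is necessary in the many-query regime for mechanisms accurate on both the population and the sample. The cascade need not be accurate on its whole sample, so there is no conflict.

For convex objectives, Livni [16] shows that $O(\varepsilon^{-2})$ gradient queries from a general analyst need $\Omega(\varepsilon^{-3})$ samples. Theorem 3 gives $\Omega(\varepsilon^{-4})$ for that many queries, on a nonconvex class. Its proof combines the one-time pads and removal of traced samples from [12, 13] with the observation of Attias et al. [17] that an accurate high-dimensional output exposes $\Omega(\varepsilon^{-2})$ samples.

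**Lazy Updates and Holdout Reuse.** Answering from a model that changes only after a failed test goes back to the median mechanism [18] and private multiplicative weights [19]. Our update and its quadratic potential follow the regularity argument of Trevisan, Tulsiani and Vadhan [20]. Counting short transcripts is the method of [10, 21], and telescoping across levels is familiar from multilevel Monte Carlo [25]. Multiplicative generalization bounds under privacy appear in [22], and our proof of Lemma A.2 uses membership bits as in [23].

The new step is to train lazy models on the *differences between consecutive holdout blocks* and to show that their updates die out geometrically.

## 6 Conclusion

We characterized the worst-case cost of batch reuse, up to logarithms, in three contextual-bandit settings. With a known prompt distribution, values and gradients stay accurate for $E$ epochs at a cost logarithmic in $E$. With an unknown one, the cost grows as $\sqrt E$ for bounded values and as $E$ for high-dimensional gradients.

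These results are statistical. The constants are large, we ran no experiments, and the guarantees do not cover PPO or Signed LS applied directly to the raw batch. It remains open whether the integration under $\nu$ can be made cheap for language models, whether the factor $\log^3(1/\varepsilon)$ can be removed, and whether Theorem 3 extends to gradient ascent.

## A Proofs and Technical Details

### A.1 Proof of Proposition 1

We use one standard concentration bound.

**Lemma A.1.** *Let $\widehat P$ be the empirical measure of $m$ independent draws from $P$. Let $f$ be fixed, $\lambda>0$ and $|\lambda f|\le1$. With probability at least $1-e^{-t}$,*

$$\widehat P[f]\le P[f]+\lambda P[f^2]+\frac{t}{\lambda m}.$$

*Proof.* Since $e^y\le1+y+y^2$ for $|y|\le1$, we have $P[e^{\lambda f}]\le\exp(\lambda P[f]+\lambda^2P[f^2])$. Apply Markov's inequality to $e^{\lambda m\widehat P[f]}$. □

Condition on $\nu$, the randomness of the integration routine and the optimizer's coins. The run is then a deterministic function of the blocks, which remain independent samples from $P$.

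At any moment of the run, let $k_j$ be the number of updates made so far at level $j$. Define

$$w_j=P[h_j^2]+k_j\alpha^2,\qquad W_j=\sum_{i\ge j}w_i,\qquad w_{L+1}=0 .$$

**Step 1: A potential inequality.** An update changes $h_j(z)$ by at most 1, and only where $|h_j(z)|\le\tau$. Hence $|h_j|\le\tau+1\le2\tau$. Once $u_j(z)=0$, the value $h_j(z)$ never changes again, so every mask is nonincreasing in time. By Markov's inequality,

$$P(u_j=0)\le w_j/\tau^2.\tag{3}$$

On $\mathcal G$, an update at level $j$ satisfies $s(Y_j-Y_{j-1}-\nu[\phi u_jh_j])\ge\alpha$. It therefore increases $\nu[h_j^2]$ by at most

$$2\alpha s\,\nu[\phi u_jh_j]+\alpha^2\le2\alpha s(Y_j-Y_{j-1})-\alpha^2 .$$

Define

$$H_j^+=\sum\alpha s\,\phi\,u_ju_{j+1},\qquad H_j^-=\sum\alpha s\,\phi\,u_ju_{j-1}.$$

The sums run over the updates made so far at level $j$, and each factor takes its value just before that update. For $j=1$, omit every term involving $H_1^-$. Summing the increments gives

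$$\nu[h_j^2]+k_j\alpha^2\le2\big(\widehat P_j[RH_j^+]-\widehat P_{j-1}[RH_j^-]\big).$$

If $k_j\ge1$, condition (2) gives $w_j\le8(\nu[h_j^2]+k_j\alpha^2)$. Thus, on $\mathcal G$,

$$w_j\le16\big(\widehat P_j[RH_j^+]-\widehat P_{j-1}[RH_j^-]\big).\tag{4}$$

Because masks only decrease, $H_j^\pm(z)$ is a present or past value of $h_j(z)$. It is the present value wherever $u_{j\pm1}(z)$ is still 1. Together with (3), this gives

$$|H_j^\pm|\le2\tau,\qquad P[|H_j^\pm-h_j|]\le\frac{4w_{j\pm1}}{\tau},\qquad P[(H_j^\pm)^2]\le w_j+4w_{j\pm1}.\tag{5}$$

**Step 2: Counting transcripts.** Fix $j$ and condition also on $S_1,\dots,S_{j-2}$. Call a level *high* if it is at least $j-1$, and *low* otherwise. Record the high updates in order, each by its query index, level and sign. There are at most $(2QL)^k$ lists of length $k$.

A list determines the run up to its last entry without reference to $S_{j-1},\dots,S_L$. To see this, note that the tests at low levels use only the conditioned blocks, the stored functions and the integration routine. We can therefore replay each pass through steps 1–3 as follows.

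- If a low test fails, update the smallest such level.
- Otherwise, if the next entry of the list has the current query index, perform that update.
- Otherwise, reply with $\sum_iI_i$ and obtain the next query from the optimizer.

Discard the lists whose replay does not reach the last entry. Every remaining list determines functions $H_j^\pm$ that do not depend on $S_{j-1}$ or $S_j$.

For a list of length $k\ge1$, apply Lemma A.1 to $RH_j^+$ and $-RH_j^-$ with $\lambda=1/(2\tau)$ and $t=k\ell$. Since $2\tau\ell/m\le\alpha^2/\tau$, with probability at least $1-2e^{-k\ell}$,

$$\begin{aligned}\widehat P_j[RH_j^+]&\le P[RH_j^+]+\frac{P[(H_j^+)^2]}{2\tau}+\frac{k\alpha^2}{\tau},\\-\widehat P_{j-1}[RH_j^-]&\le-P[RH_j^-]+\frac{P[(H_j^-)^2]}{2\tau}+\frac{k\alpha^2}{\tau}.\end{aligned}\tag{6}$$

The total failure probability over all levels and lists is at most

$$2L\sum_{k\ge1}(2QLe^{-\ell})^k=2L\sum_{k\ge1}\Big(\frac{\delta}{8L}\Big)^k\le\frac{2\delta}7 .$$

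The functions $H_j^\pm$ change only at high updates. Outside this failure event, (6) therefore holds at every moment with $k_j\ge1$, where $k=\sum_{i\ge j-1}k_i$.

**Step 3: Geometric decay.** Assume $\mathcal G$ and (6), and consider any moment of the run. Let $j\ge2$ and $k_j\ge1$. By (5) and $|R|\le1$,

$$P[R(H_j^+-H_j^-)]\le\frac{4(w_{j-1}+w_{j+1})}{\tau}.$$

Also $k\alpha^2\le W_{j-1}$. Substituting (5) and (6) into (4) yields

$$w_j\le\frac{16}{\tau}\big(6w_{j-1}+w_j+6w_{j+1}+2W_{j-1}\big)\le\frac{128}{\tau}W_{j-1}=\frac{W_{j-1}}4.\tag{7}$$

For $j=1$, use $P[RH_1^+]\le\sqrt{w_1}+4w_2/\tau$ and $k\alpha^2\le W_1$. The same substitution gives

$$w_1\le16\sqrt{w_1}+W_1/4.\tag{8}$$

Both inequalities also hold when $k_j=0$, since then $w_j=0$.

We show by downward induction that $W_j\le2w_j$. This is clear for $j=L$. If it holds for some $j\ge2$, then (7) gives $w_j\le(w_{j-1}+2w_j)/4$. Hence

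$$w_j\le w_{j-1}/2\qquad\text{and}\qquad W_{j-1}\le w_{j-1}+2w_j\le2w_{j-1}.$$

Now (8) gives $w_1\le16\sqrt{w_1}+w_1/2$, so $w_1\le1024$. Consequently,

$$\alpha^2\sum_jk_j\le W_1\le2048,\qquad\alpha^2k_L\le w_L\le2048\cdot2^{-L}<\alpha^2 .$$

These bounds hold immediately after every update. So the number of updates never exceeds $U$, and level $L$ is never updated.

**Step 4: Accuracy.** Consider a modified run that ignores the test at level $L$. Its queries do not depend on $S_L$. Apply Lemma A.1 to $\pm R\phi$ with $\lambda=\alpha$ and $t=\ell$. Except with probability $2Qe^{-\ell}\le\delta/8$, all its queries satisfy

$$|\widehat P_L[R\phi]-P[R\phi]|\le\alpha+\frac{\ell}{\alpha m}\le2\alpha .$$

Under the events of Step 3, the real and modified runs coincide and $u_L\equiv1$, so $Y_L=\widehat P_L[R\phi]$. All tests pass when a reply is given, and therefore

$$\Big|\sum_jI_j-Y_L\Big|\le\sum_j|I_j-(Y_j-Y_{j-1})|\le2L\alpha .$$

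The error is at most $(2L+2)\alpha$. The failure probabilities outside $\mathcal G^c$ sum to at most $2\delta/7+\delta/8<\delta/2$. □

### A.2 Proofs for a Known Prompt Distribution

**Proof of Theorem 1.** Use the true law $\nu$ and exact integrals, so that $\mathcal G$ always holds. Set $\alpha=c\varepsilon/\log(1/\varepsilon)$, with a universal $c$ small enough that $(2L+3)\alpha\le\varepsilon/2$.

*Scalar queries.* Let $\|f\|_\nu\le1$, and let $\phi$ be $f$ clipped to $[-1/\alpha,1/\alpha]$. Then

$$|f-\phi|=(|f|-1/\alpha)_+\le\alpha f^2/4.$$

By Proposition 1, the reply to $\phi$ is within $(2L+3)\alpha\le\varepsilon/2$ of $P[Rf]$. Taking $f=\rho_{\theta_e}/\|\rho_{\theta_e}\|_\nu$ and rescaling gives the value bound.

*Gradients.* If $\|\nabla\rho_{\theta_e}\|_\nu=0$, reply with zero. Otherwise let $g=\nabla\rho_{\theta_e}/\|\nabla\rho_{\theta_e}\|_\nu$. Let $\lambda_i$ be the positive eigenvalues of $\nu[gg^\top]$, with orthonormal eigenvectors $v_i$. Then $\sum_i\lambda_i=1$, the functions $f_i=\langle v_i,g\rangle/\sqrt{\lambda_i}$ are orthonormal in $L^2(\nu)$, and

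$$P[Rg]=\sum_i\sqrt{\lambda_i}\,\nu[rf_i]\,v_i .$$

Submit as scalar queries those $f_i$ with $\lambda_i>\varepsilon^2/4$. There are fewer than $4/\varepsilon^2$ of them. Estimate their coefficients by the replies and all other coefficients by zero. By Bessel's inequality, the squared error is at most

$$\frac{\varepsilon^2}4\sum_i\lambda_i+\frac{\varepsilon^2}4\sum_i\nu[rf_i]^2\le\frac{\varepsilon^2}4\big(1+\|r\|_\nu^2\big)\le\varepsilon^2 .$$

Rescaling gives the gradient bound.

The reduction uses the batch only through the replies of the cascade. Proposition 1 therefore applies with $Q=E(1+\lceil4/\varepsilon^2\rceil)$. The batch size is $Lm=O(L\ell/\alpha^2)$, which is the stated bound. □

**Proof of Corollary 1.** Apply Theorem 1 with $\varepsilon=\eta/(2G)$, so that every gradient error is at most $\eta/2$. By smoothness,

$$J(\theta_{e+1})-J(\theta_e)\ge\frac{\langle\nabla J(\theta_e),\widehat g_e\rangle}{\Lambda}-\frac{\|\widehat g_e\|^2}{2\Lambda}=\frac{\|\nabla J(\theta_e)\|^2-\|\widehat g_e-\nabla J(\theta_e)\|^2}{2\Lambda}.$$

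Sum over $e$ and use $|J|\le1$. The average squared gradient norm is at most $4\Lambda/E+\eta^2/4\le\eta^2$. □

### A.3 Proof of Theorem 2

A randomized map $\mathcal M$ is $(\epsilon_0,\delta_0)$-differentially private if

$$\Pr(\mathcal M(S)\in A)\le e^{\epsilon_0}\Pr(\mathcal M(S')\in A)+\delta_0$$

for all events $A$ and all samples $S,S'$ that differ in one entry.

We use the following result of Bun and Steinke [24]. Suppose that at most $N$ adaptively chosen statistics, each of sensitivity at most $\Delta$, are released with independent $\mathcal N(0,\sigma^2)$ noise. Put $\varrho=N\Delta^2/(2\sigma^2)$. Then, for every $\delta_0\in(0,1)$, the transcript is $(\varrho+2\sqrt{\varrho\log(1/\delta_0)},\delta_0)$-differentially private.

**Lemma A.2** (Constant privacy gives domination)**.** *Let $S=(z_1,\dots,z_{n_0})$ be an i.i.d. sample from $P$, with empirical measure $\widehat P$. Let $\Theta$ be a $(\log\frac32,\delta_0)$-differentially private function of $S$ that determines $M$ functions with values in $[0,1]$. With probability at least $1-2Me^{-t}-6n_0\delta_0$, each of these functions $f$ satisfies*

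$$P[f]\le8\widehat P[f]+10t/n_0.$$

*Proof.* Draw $n_0$ pairs of independent samples from $P$. Let a fair bit $b_i$ select $z_i$ from pair $i$, and call the other member $z_i'$. The sample $(z_i')$ is i.i.d. and independent of $(S,\Theta)$. Since $e^{-y}\le1-0.6y$ on $[0,1]$, Markov's inequality shows that, except with probability $e^{-t}$,

$$\sum_if(z_i')\ge0.6\,n_0P[f]-t.\tag{9}$$

Condition on the pairs and on $b_1,\dots,b_{i-1}$. Let $Q_b$ be the law of $\Theta$ given $b_i=b$. Averaging over the later bits gives $Q_b(A)\le\frac32Q_{1-b}(A)+\delta_0$ for every event $A$.

Let $A_b$ be the set where the density of $Q_b$ exceeds twice that of $Q_{1-b}$. Then $Q_b(A_b)\le\frac34Q_b(A_b)+\delta_0$. Hence $Q_b(A_b)\le4\delta_0$ and $Q_{1-b}(A_b)\le2\delta_0$. It follows that the event

$$D_i=\big\{\Pr(b_i=1\mid\text{pairs},\Theta,b_{<i})\in[1/3,2/3]\big\}$$

fails with probability at most $6\delta_0$.

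Now reveal the pairs and $\Theta$ first, and then the bits in order. The sums $y_i=f(z_i)+f(z_i')$ are known from the start, and $D_i$ is known before $b_i$. On $D_i$, the conditional mean of $f(z_i)$ is at least $y_i/3$, so the conditional mean of $e^{-f(z_i)}$ is at most $e^{-y_i/5}$. Thus

$$\mathbb E\prod_i\mathbf 1_{D_i}\,e^{y_i/5-f(z_i)}\le1.$$

Except with probability $e^{-t}$, either some $D_i$ fails or

$$\sum_if(z_i')\le4\sum_if(z_i)+5t.$$

Combining this with (9) gives $0.6\,P[f]\le4\widehat P[f]+6t/n_0$. The events $D_i$ do not depend on $f$, so a union bound finishes the proof. □

**The evaluator.** Let $z$ be the entire data point and set $R\equiv1$. Take $Q=E$ and choose $\alpha$ as in Appendix A.2. The queries satisfy the conditions of Proposition 1 because $|q_e|\le1$.

Draw an extra block $S_0$ of size $n_0$, and let $\nu$ be its empirical measure. Each time step 1 is executed, compute $I_j$ as $\nu[q_eu_jh_j]$ plus fresh $\mathcal N(0,\sigma^2)$ noise.

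There are at most $M=\lfloor U\rfloor+1$ updates, and hence at most $N=L(E+M)$ noisy integrals. Each has sensitivity at most $2B/n_0$, where $B=\tau+1$. Set

$$\sigma=\frac{\alpha}{\sqrt{2\log(8N/\delta)}},\qquad t=\log\frac{16M}\delta,\qquad\delta_0=\frac{\delta}{48n_0}.$$

Choose $n_0$ so that

$$n_0^2\ge\frac{72NB^2\log(1/\delta_0)}{\sigma^2}\qquad\text{and}\qquad n_0\ge\frac{10B^2t}{\alpha^2}.\tag{10}$$

This is possible with $n_0=\widetilde O(\sqrt N/\alpha+1/\alpha^2)=\widetilde O(\sqrt E/\varepsilon+1/\varepsilon^2)$.

**Verifying condition (2).** By the Gaussian tail bound, all noise terms are at most $\alpha$ in absolute value, except with probability $\delta/4$.

Condition on $S_1,\dots,S_L$ and the optimizer's coins. The run then depends on $S_0$ only through the noisy integrals. The first inequality in (10) gives $\varrho\le1/(36\log(1/\delta_0))$. Since $1/36+1/3<\log\frac32$, their transcript is $(\log\frac32,\delta_0)$-differentially private.

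This transcript determines the at most $M$ functions $h_j$ produced by updates. Apply Lemma A.2 to the functions $h_j^2/B^2$ and use the second inequality in (10). Except with probability $\delta/8+\delta/8$, all of them satisfy $P[h_j^2]\le8\nu[h_j^2]+\alpha^2$.

Hence $\Pr(\mathcal G)\ge1-\delta/2$. By Proposition 1, all replies are $\varepsilon$-accurate with probability at least $1-\delta$. The total sample size $n_0+Lm$ is as stated. For policy values, use the queries $q_e=R\rho_{\theta_e}/\kappa$, where $R$ now denotes the reward contained in the data point. □

### A.4 Proof of Theorem 3

We show that every accurate gradient exposes at least $1/(416\varepsilon^2)$ new prompts of the batch. The optimizer makes exposed prompts uninformative in all later epochs.

**The policy class.** Fix $N$ with $n/N+N^{-1/2}\le\varepsilon/2$, and let $p$ be a large integer. A prompt is a tuple $x=(i,\kappa_1,\dots,\kappa_E)$ with index $i\in\{1,\dots,N\}$ and keys $\kappa_e\in[0,8)^p$.

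Let $\chi:\mathbb R^p\to\mathbb R^p$ be smooth and 8-periodic in each coordinate, with $\|\chi\|\le1$ and $\chi(v)=v/4$ for $\|v\|\le2$. Such a map is obtained by multiplying $v/4$ by a cutoff supported in the ball of radius 3 and extending periodically.

The parameter is $\theta=(y,s,c_1,\dots,c_N)$, with $y,c_i\in\mathbb R^p$ and $s\in\mathbb R^E$. For $a\in\{\pm1\}$, define

$$g_\theta(x)=\chi\Big(c_i-\sum_es_e\kappa_e\Big),\qquad\pi_\theta(a|x)=\frac{1+a\tanh\langle y,g_\theta(x)\rangle}2,\qquad R=a .$$

At $y=0$, we have $\rho_\theta\equiv1$ and $\|\nabla\rho_\theta\|\le1$, and the $y$-block of $\nabla J$ equals $\mathbb E_x[g_\theta(x)]$.

Draw independent uniform keys $\kappa_{i,e}$. Let $\mathcal D$ be uniform on the $N$ prompts $(i,\kappa_{i,1},\dots,\kappa_{i,E})$. It suffices to bound the success probability on average over the keys.

**The optimizer.** It maintains a set $A$ of exposed indices, initially empty. In epoch $e$, it draws independent vectors $\omega,\xi_1,\dots,\xi_N\sim\mathcal N(0,I_p/p)$ and sets

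$$v_i=\omega+\xi_i\quad(i\notin A),\qquad v_i=0\quad(i\in A).$$

It submits $y=0$, the $e$-th basis vector as $s$, and $c_i=(v_i+\kappa_{i,e})\bmod8$. On prompt $i$, this gives $g_\theta=\chi(v_i)$.

Let $b$ be four times the $y$-block of the reply. The optimizer adds to $A$ every $i\notin A$ with

$$Z_i:=\langle b-\omega,\xi_i\rangle>\frac1{4n}.$$

**One epoch.** Let $S$ be the set of indices in the batch. Suppose that $A\subseteq S$ at the start of the epoch, and put $F=S\setminus A$ and $k=|F|$. Condition on the batch, the earlier epochs and the evaluator's coins.

For $i\notin S$, the key $\kappa_{i,e}$ has not been seen or used. Hence $c_i$ is uniform and independent of the new Gaussian vectors. The vector $b$ therefore depends on those vectors only through $(v_i)_{i\in F}$. Define

$$\widehat\omega=\frac1{k+1}\sum_{i\in F}v_i,\qquad\zeta=\sqrt{k+1}\,(\omega-\widehat\omega).$$

By Gaussian conditioning, $\zeta\sim\mathcal N(0,I_p/p)$ is independent of $(b,\widehat\omega)$. Likewise, $\xi_i$ is independent of $(b,\omega)$ for $i\notin S$.

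As $p\to\infty$, the following statements hold with probability $1-o(1)$, uniformly over evaluators.

1. The Gram matrix of $\omega,\xi_1,\dots,\xi_N$ is within $o(1)$ of the identity, and $\|\zeta\|^2=1+o(1)$.
2. For all $i\notin S$, we have $|Z_i|\le p^{-1/4}\|b-\omega\|$.
3. We have $|\langle b-\widehat\omega,\zeta\rangle|\le p^{-1/4}\|b-\widehat\omega\|$.

Suppose these hold, $p$ is large and the reply is $\varepsilon$-accurate. By statement 1, every $v_i$ has norm at most 2, so the $y$-block of the true gradient is $\frac1{4N}\sum_iv_i$. Since $|A|\le n$, the choice of $N$ gives $\|\frac1N\sum_iv_i-\omega\|\le\varepsilon$. Therefore

$$\|b-\omega\|\le5\varepsilon .$$

By statement 2, no index outside $S$ is added to $A$.

Next, $\sum_{i\in F}\xi_i=\omega-\sqrt{k+1}\,\zeta$ and $\|b-\widehat\omega\|\le5\varepsilon+\|\zeta\|$. Statements 1 and 3 give

$$\sum_{i\in F}Z_i=\langle b-\omega,\omega\rangle-\sqrt{k+1}\,\langle b-\widehat\omega,\zeta\rangle+\|\zeta\|^2\ge1-5\varepsilon-o(1)\ge\frac12 .$$

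The indices of $F$ that are not added contribute at most $1/4$ to this sum. The newly exposed indices thus contribute at least $1/4$. By statement 1,

$$\sum_{i\in F}Z_i^2\le(1+o(1))\|b-\omega\|^2\le26\varepsilon^2.$$

The Cauchy–Schwarz inequality shows that at least $(1/4)^2/(26\varepsilon^2)=1/(416\varepsilon^2)$ indices are newly exposed.

**All epochs.** Apply this argument to each epoch in turn. Outside an event of probability $E\cdot o(1)$, accuracy in all epochs implies

$$n\ge|S|\ge|A|\ge\frac{E}{416\varepsilon^2},$$

which contradicts the hypothesis. For $p$ large enough, the probability that all replies are accurate is therefore at most $\delta$. □
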